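# The uniformity principle without symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** For even quasi-concave objectives, the uniform distribution on a box is known to be the worst case in Khintchine's family of even unimodal distributions. We show that evenness of the objective can be replaced by barycenter conditions. We then drop these conditions too. If an arbitrary convex constraint is violated with probability $\varepsilon\le 0.01$ under the uniform distribution, then under every distribution of the family it is violated with probability at most
$$1-e^{-1}(1-2\varepsilon)^{1-1/(2\varepsilon)}=\varepsilon+\varepsilon^2/6+O(\varepsilon^3).$$
No smaller bound holds in all dimensions.

**Key words.** Min-max Stochastic Programming – Ambiguous Chance Constraints – Uniformity Principle – Log-concavity

## 1. Introduction

Let $\Xi:=\times_{i=1}^n[-b_i,b_i]$ with $b_i>0$, let $\bar\mu$ be the uniform distribution on $\Xi$, and let $g:\Xi\to\mathbb R$ be bounded. All sets and functions are assumed to be Borel. We study the problem

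$$\operatorname*{Min}_{\mu\in\mathcal P}\ \mathbb E_\mu[g(W)]. \tag{1}$$

Here $\mathcal P$ is *Khintchine's family* in the sense of Shapiro [11]. It consists of the distributions of the componentwise products $W=UZ$, where $U$ is uniform on $[-1,1]^n$ and $Z$ is an independent random vector with values in $\times_{i=1}^n[0,b_i]$. It contains the family $\mathcal F_E$ of distributions on $\Xi$ with independent, even, unimodal components.

The Uniformity Principle of Barmish and Lagoa [1] says that $\bar\mu$ minimizes $\mu(S)$ over $\mathcal F_E$ when $S$ is convex and $S=-S$. This also follows from Kanter's comparison theorem [5]; see [4] for further discussion of the principle. Shapiro [11, Theorem 1] proved that $\bar\mu$ solves (1) whenever $g$ is quasi-concave and even.

Feasible sets of chance constraints are often convex but seldom symmetric. For a convex set $S$ with $\bar\mu(S)=1-\varepsilon$, the principle applied to $S\cap(-S)$ gives

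$$1-\mu(S)\le 2\varepsilon,\qquad \mu\in\mathcal P. \tag{2}$$

We know of no better general bound in the literature. More is known for centered Gaussian distributions. Decreasing the covariance matrix cannot decrease the probability of a convex set whose Gaussian barycenter is the origin, by Nakamura and Tsuji [8, Theorem 1.2]. Fogarty [2] proved the same for every closed convex set of probability at least $1/2$. His proof uses Ehrhard's inequality and the closure of Gaussian distributions under convolution. Neither is available for uniform distributions.

We prove two results. Theorem 1 shows that $\bar\mu$ still solves (1) if $g$ is quasi-concave and its upper level sets have barycenter zero, or if $g$ is log-concave and itself has barycenter zero. This contains Shapiro's theorem.

Theorem 2 needs neither symmetry nor centering. For every convex set $S$ with $\bar\mu(S)=1-\varepsilon$ and $0<\varepsilon\le 0.01$, it gives

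$$1-\mu(S)\le 1-e^{-1}(1-2\varepsilon)^{1-1/(2\varepsilon)},\qquad \mu\in\mathcal P. \tag{3}$$

For each such $\varepsilon$ this is the best bound that does not depend on $n$. At $\varepsilon=0.01$ it is below $0.010017$, whereas (2) gives $0.02$. Thus the exact analogue of Fogarty's theorem fails for the box, but only by a term of second order. We do not know whether (3) holds for $0.01<\varepsilon<1/2$. In that range we prove a weaker improvement of (2).

## 2. Derivations

After rescaling the coordinates we may assume that $\Xi=[-1,1]^n$. Conditioning on $Z$, as in [11, Proposition 1], shows that the optimal value of (1) is the infimum of $\mathbb E[g(zU)]$ over $z\in[0,1]^n$.

A nonnegative function is *log-concave* if its logarithm is concave, with $\log 0=-\infty$. Indicator functions of convex sets are examples. By Prékopa's theorem [9], integrating a log-concave function over some of its variables gives a log-concave function of the others.

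Call $f:\mathbb R^m\to(0,1]$ *regular* if $\log f$ is concave and continuously differentiable. Averaging some of the variables over $[-1,1]$ preserves regularity. We write $t_+:=\max\{t,0\}$.

**Proposition 1.** *Let $g:\Xi\to[0,1]$ be log-concave, with the origin in the interior of $A:=\{g>0\}$. Then there are regular functions $g_k$, with $g_k\ge g$ on $\Xi$, such that $\mathbb E[g_k(zU)]\to\mathbb E[g(zU)]$ for every $z\in[0,1]^n$.*

*Proof.* Put $g_k:=e^{-V_k}$, where $V_k(x):=\inf_{y\in A}\{-\log g(y)+k\|x-y\|^2\}$. These Moreau envelopes are nonnegative, convex and continuously differentiable, and they increase to the lower semicontinuous hull of $-\log g$ [10, Theorems 1.25 and 2.26]. Hence $g_k\ge g$, and $g_k\to g$ off the boundary of $A$.

Each ray from the origin meets that boundary at most once. So the boundary has probability zero under the distribution of $zU$, and bounded convergence applies. □

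**Theorem 1.** *Let $g:\Xi\to\mathbb R$ be bounded.*

(a) *If $g$ is log-concave, then for every $\mu\in\mathcal P$,*
$$\mathbb E_\mu[g(W)]\ \ge\ \inf_{a\in\mathbb R^n}\mathbb E_{\bar\mu}\big[e^{\langle a,W\rangle}g(W)\big]. \tag{4}$$

(b) *If $g$ is log-concave and $\int_\Xi w\,g(w)\,dw=0$, then $\bar\mu$ solves* (1).

(c) *If every set $S_t:=\{w\in\Xi: g(w)\ge t\}$ is convex and satisfies $\int_{S_t}w\,dw=0$, then $\bar\mu$ solves* (1).

Contracting one coordinate can move the barycenter in the others, so (b) does not lend itself to induction on the coordinates. Inequality (4) does, by the next lemma. The use of Jensen's inequality at the barycenter follows Spingarn [12] and Milman and Pajor [7].

**Lemma 1.** *Let $h:[-1,1]\to(0,\infty)$ be continuous and log-concave, and let $z\in[0,1]$. Then $\int_{-1}^1e^{at}h(t)\,dt\le\int_{-1}^1h(zt)\,dt$ for some $a\in\mathbb R$.*

*Proof.* The left side tends to infinity as $|a|\to\infty$. Let $a$ minimize it, and let $M$ be the minimum. The probability measure $\nu(dt):=M^{-1}e^{at}h(t)\,dt$ then has mean zero. By Jensen's inequality and concavity of $\log h$,

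$$\begin{aligned}
\log\Big(\frac1M\int_{-1}^1h(zt)\,dt\Big)&=\log\int\frac{h(zt)}{e^{at}h(t)}\,d\nu\ \ge\int[\log h(zt)-\log h(t)]\,d\nu\\
&\ge(1-z)\Big[\log h(0)-\int\log h\,d\nu\Big]\ \ge\ 0.\qquad\square
\end{aligned}$$

*Proof of Theorem 1.* In (a) we may assume that $g\le1$. If the origin is not interior to $\{g>0\}$, then this set lies in a half-space $\{\langle a,w\rangle\le0\}$ with $a\ne0$, and the infimum in (4) is zero. By Proposition 1 it therefore suffices to treat a regular $g$ and the distribution of $zU$.

We choose $a_1,\dots,a_n$ successively so that the numbers
$$G_k:=\mathbb E\big[e^{a_1U_1+\dots+a_kU_k}\,g(U_1,\dots,U_k,z_{k+1}U_{k+1},\dots,z_nU_n)\big]$$
are nonincreasing. Given $a_1,\dots,a_{k-1}$, the function
$$h(t):=\mathbb E\big[e^{a_1U_1+\dots+a_{k-1}U_{k-1}}\,g(U_1,\dots,U_{k-1},t,z_{k+1}U_{k+1},\dots,z_nU_n)\big]$$
is positive and continuous, and it is log-concave by Prékopa's theorem. Lemma 1 provides $a_k$ with $G_k\le G_{k-1}$. Thus $G_n\le G_0$, which proves (a).

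Part (b) follows from (a) because $e^{\langle a,w\rangle}\ge1+\langle a,w\rangle$. For (c), add a constant to make $g$ nonnegative, write $g=\int_0^\infty\mathbb 1_{S_t}\,dt$, and apply (b) to each $\mathbb 1_{S_t}$. □

The single barycenter condition in (b) is not enough for quasi-concave functions. For $n=1$, the function $g=\mathbb 1_{[-1,1/2]}+4\cdot\mathbb 1_{[1/4,1/2]}$ satisfies it, yet $g(0)=1<5/4=\mathbb E[g(U)]$.

We now turn to objectives that need not be centered. For $p=1-\varepsilon\in(1/2,1]$ define

$$\psi(p):=\exp\int_0^1\log(1-2\varepsilon\tau)\,d\tau. \tag{5}$$

For $\varepsilon>0$ this equals $e^{-1}(1-2\varepsilon)^{1-1/(2\varepsilon)}$, and $\psi(1-\varepsilon)=1-\varepsilon-\varepsilon^2/6+O(\varepsilon^3)$.

**Theorem 2.** (a) *Let $g:\Xi\to[0,1]$ be log-concave with $p:=\mathbb E_{\bar\mu}[g(W)]\ge0.99$. Then*
$$\mathbb E_\mu[g(W)]\ge\psi(p)\qquad\text{for all }\mu\in\mathcal P. \tag{6}$$

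(b) *For every $p\in(1/2,1)$ and $\delta>0$ there are a dimension $n$, a polytope $S\subset[-1,1]^n$ and $\mu\in\mathcal F_E$ such that $\bar\mu(S)\ge p$ and $\mu(S)<\psi(p)+\delta$.*

Taking $g=\mathbb 1_S$ in (a) gives (3). In particular, (3) applies to a constraint $G(W,x)\ge0$ whenever $G(\cdot,x)$ is quasi-concave and the violation probability under $\bar\mu$ is at most $0.01$.

The proof uses four lemmas. We compare a marginal of $g$ with its tangent exponential at the origin, truncated at $1$. The worst-case expectation may lie below the value of this marginal at the origin. The optimality condition for the worst-case $z$ will show that the uniform expectation then lies at least as far below that of a one-dimensional model. The expectation in this model is

$$\pi(v,r):=\frac12\int_{-1}^1\min\{1,e^{-v-ry}\}\,dy,\qquad r\ge v>0.$$

**Lemma 2.** *The function $\psi(p)-p$ is nondecreasing. If $\pi(v,r)>1/2$, then $e^{-v}\ge\psi(\pi(v,r))$. For every $p\in(1/2,1)$ there are $r\ge v>0$ with $\pi(v,r)=p$ and $e^{-v}=\psi(p)$.*

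*Proof.* Chebyshev's inequality for two increasing functions, followed by Jensen's inequality, gives
$$\psi'(p)=\psi(p)\int_0^1\frac{2\tau\,d\tau}{1-2\varepsilon\tau}\ge\psi(p)\int_0^1\frac{d\tau}{1-2\varepsilon\tau}\ge1.$$

For $t\in(0,1)$ put $y(t):=(-\log(1-t)-v)/r\ge-1$. We have $1-\min\{1,e^{-v-ry}\}>t$ exactly when $y>y(t)$. Hence
$$2(1-\pi(v,r))=\int_0^1(1-y(t))_+\,dt. \tag{7}$$
If $\pi(v,r)=1-\varepsilon>1/2$, then (7) gives $2\varepsilon\ge\int_0^{2\varepsilon}(1-y(t))\,dt$. So $\int_0^{2\varepsilon}y(t)\,dt\ge0$, which says that $v\le-\log\psi(1-\varepsilon)$.

Conversely, given $p=1-\varepsilon$, take $v:=-\log\psi(p)$ and $r:=-\log(1-2\varepsilon)-v$. Convexity of $-\log(1-t)$ gives $v\le(v+r)/2$, so $r\ge v$. Here $y(2\varepsilon)=1$ and $\int_0^{2\varepsilon}y(t)\,dt=0$, so (7) gives $\pi(v,r)=p$. □

For the next three lemmas, let $U$ be uniform on $[-1,1]^m$, let $X:=zU$ with $z\in[0,1]^m$, and fix a regular function $f$ on $\mathbb R^m$ with $\mathbb E[f(U)]\ge0.99$. Put $v:=-\log f(0)$ and $\omega:=v+\log f$. Thus $\omega$ is concave, $\omega(0)=0$ and $\omega\le v$. Define the even functions

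$$h(x):=\tfrac12\big(e^{\omega(x)}+e^{\omega(-x)}\big),\qquad \ell(x):=|\langle\nabla\omega(0),x\rangle|,$$
$$\rho(x):=-\omega(x)-\omega(-x),\qquad \theta(x):=1-e^{-\rho(x)}.$$

The function $\rho$ is convex and nonnegative, so $0\le\theta<1$ and the sets $\{\theta\le s\}$ are convex and symmetric. By Theorem 1,
$$\eta(s):=\mathbb P(\theta(X)>s)\le\mathbb P(\theta(U)>s). \tag{8}$$
Since $f\le1$,
$$0.98\le\mathbb E[f(U)+f(-U)-1]\le\mathbb E[f(U)f(-U)]=e^{-2v}\big(1-\mathbb E[\theta(U)]\big).$$
Taking logarithms and using (8), we get
$$2v+\mathbb E[\theta(X)]<0.0203,\qquad v<0.0102,\qquad e^{-v}>0.989. \tag{9}$$
Finally, write $D\varphi(x):=\langle x,\nabla\varphi(x)\rangle$ and set
$$J:=\int_0^{0.02}(\eta(s)-0.01)_+\,ds+\int_{0.02}^1\eta(s)\,ds.$$

**Lemma 3.** *With $\lambda:=0.499$, the following hold at every point of $\mathbb R^m$:*

$$D\theta\ge\theta(1-\theta), \tag{10}$$
$$2Dh\le v(2\sinh v+\theta)-e^{-v}D\theta, \tag{11}$$
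$$2(1-h)+2\lambda Dh\le\theta+\theta^2-\lambda e^{-v}D\theta, \tag{12}$$
$$h\le\cosh(\min\{\ell,v\})-\tfrac12e^{-v}\theta,\qquad \rho\ge\ell-v. \tag{13}$$

*Proof.* Since $\rho$ is convex and $\rho(0)=0$, we have $D\rho\ge\rho\ge\theta$. This gives (10), because $D\theta=(1-\theta)D\rho$. In the same way $D\omega\le\omega$.

All the asserted inequalities are invariant under $x\mapsto-x$. So we may assume that $w:=\omega(x)\ge\omega(-x)$, that is, $d:=w+\rho(x)/2\ge0$. Differentiating $2h=e^\omega+e^{-\omega}(1-\theta)$ gives, at $x$,
$$2Dh=(e^w-e^{-w-\rho})D\omega-e^{-w}D\theta\le w(e^w-e^{-w-\rho})-e^{-v}D\theta. \tag{14}$$
The first term on the right is nonpositive if $w\le0$. If $w>0$, it equals $w(2\sinh w+e^{-w}\theta)\le v(2\sinh v+\theta)$. This proves (11).

Next, $h=e^{-\rho/2}\cosh d$ and $e^w-e^{-w-\rho}=2e^{-\rho/2}\sinh d$. So (14) gives
$$h-\lambda Dh\ge e^{-\rho/2}(\cosh d-\lambda w\sinh d)+\tfrac12\lambda e^{-v}D\theta.$$
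We have $\lambda w\le\tanh(d/2)$. This is clear if $w\le0$, and otherwise $0<w<0.0102$ gives $\lambda w\le\tanh(w/2)\le\tanh(d/2)$. Hence
$$\cosh d-\lambda w\sinh d\ge\cosh d-\tanh(d/2)\sinh d=1.$$
Now (12) follows from $e^{-\rho/2}=\sqrt{1-\theta}\ge1-(\theta+\theta^2)/2$.

By concavity, $w\le\bar w:=\min\{\ell,v\}$. The expression $e^w+e^{-w-\rho}$ increases in $w$ for $w\ge-\rho/2$. Therefore $h\le\cosh\bar w-\frac12e^{-\bar w}\theta$, which implies the first part of (13). For the second part, one of $\omega(\pm x)$ is at most $-\ell(x)$ and the other is at most $v$. □

We need the dilation inequality of Lovász and Simonovits [6] (see also [3]). If $\nu$ is a log-concave probability measure, $K$ is a closed convex symmetric set and $t\ge1$, then
$$1-\nu(tK)\le(1-\nu(K))^{(t+1)/2}. \tag{15}$$
We use its infinitesimal form, for which see also [13].

**Lemma 4.** *If $\mathbb E[Df(X)]=0$, then $e^{-v}-\mathbb E[f(X)]\le\frac12e^{-2v}J$. If in addition $v=0$, then $\mathbb E[f(X)]=1$.*

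*Proof.* Write $\theta$ for $\theta(X)$ and put $\Gamma:=\mathbb E[D\theta(X)]$. Since $X$ is symmetric, $\mathbb E[h(X)]=e^v\mathbb E[f(X)]$ and $\mathbb E[Dh(X)]=0$. By (9), (10) and (11),
$$\mathbb E[\theta(1-\theta)]\le\Gamma\le ve^v\big(2\sinh v+\mathbb E[\theta]\big)<0.00022. \tag{16}$$
If $v=0$, this forces $\theta=0$, and hence $f(X)=1$, almost surely.

For $0<\sigma<1$, inequality (15) gives $\mathbb P(\theta(\sigma X)>s)\le\eta(s)^{(1+1/\sigma)/2}$. The number $\Gamma$ is the derivative of $\mathbb E[\theta(\sigma X)]$ at $\sigma=1$. So Fatou's lemma gives
$$\Gamma\ge\frac12\int_0^1\eta\log(1/\eta)\,ds, \tag{17}$$
where the integrand is zero when $\eta=0$.

We claim that $\eta(0.02)<0.005$. On the event $\theta>0.001$ we have $1000\,\theta(1-\theta)+\theta\ge1$. So (9) and (16) give $\eta(0.001)\le0.22+0.0203<1/e$. The function $\eta$ is nonincreasing, and $t\log(1/t)$ increases on $[0,1/e]$. If the claim failed, integrating over $[0.001,0.02]$ in (17) would give
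$$\Gamma\ge\tfrac12\cdot0.019\cdot0.005\log200>0.00025,$$
contrary to (16).

Now take expectations in (12) and note that $\lambda e^{-v}>0.49$. Use the first inequality in (16), then (17) and $\theta^2\le0.02\,\theta+(\theta-0.02)_+$. We obtain

$$\begin{aligned}
2\big(1-e^v\mathbb E[f(X)]\big)&\le\mathbb E[\theta]+\mathbb E[\theta^2]-0.49\,\Gamma\\
&\le0.95\,\mathbb E[\theta]+1.05\,\mathbb E[\theta^2]-0.44\,\Gamma\\
&\le\int_0^1\big[0.971+1.05\cdot\mathbb 1_{\{s>0.02\}}-0.22\log(1/\eta)\big]\eta\,ds.
\end{aligned}$$

For $s>0.02$ the claim gives $\log(1/\eta)>5$, so the integrand is at most $0.921\,\eta$. For $s\le0.02$ we use
$$0.971\,\eta-0.22\,\eta\log(1/\eta)\le0.989\,(\eta-0.01)_+,\qquad 0\le\eta\le1.$$
Indeed, the left side is nonpositive on $[0,0.01]$, since $0.22\log100>1$. On $[0.01,1]$ the left side is convex, the right side is affine, and the inequality holds at both endpoints. Thus the integral is at most $0.989J\le e^{-v}J$. □

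**Lemma 5.** *If $v>0$, then there is $r\ge v$ such that $\pi(v,r)-\mathbb E[f(U)]\ge\frac12e^{-2v}J$.*

*Proof.* A nonzero linear function of $U$ has an even log-concave density. Hence $T(y):=\mathbb P(\ell(U)>y)$ is convex on $[0,\infty)$. Put
$$\zeta_0:=T(v),\qquad\zeta:=\min\{\zeta_0,0.01\},\qquad r:=\frac v{1-\zeta}<0.011.$$
Convexity and $T(0)\le1$ give
$$T(y)\le1-\frac yr+(\zeta_0-\zeta)\frac yv\quad(0\le y\le v),\qquad T(v+t)\ge\zeta_0-\frac tr\quad(t\ge0).$$
The first bound, together with $\sinh y\le(y/v)\sinh v$ on $[0,v]$, yields

$$\begin{aligned}
\mathbb E\big[\cosh(\min\{\ell(U),v\})\big]&=1+\int_0^vT(y)\sinh y\,dy\\
&\le1+\int_0^v\Big(1-\frac yr\Big)\sinh y\,dy+(\zeta_0-\zeta)\frac{v\sinh v}3.
\end{aligned} \tag{18}$$

Let $\kappa(t):=\min\{\zeta,(\zeta_0-t/r)_+\}$. The second bound on $T$ and (13) give $\mathbb P(\rho(U)>t)\ge\kappa(t)$. Combining this with (8), we get
$$\mathbb P(\rho(U)>t)\ge\kappa(t)+\big(\eta(1-e^{-t})-\kappa(t)\big)_+.$$
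Multiply by $e^{-t}$ and integrate over $t\ge0$. Since $\kappa\le0.01$ and $\kappa(t)=0$ for $t\ge r$, the last term contributes at least $J$. The function $\kappa(t)-(\zeta-t/r)_+$ is nonnegative, is supported in $[0,r]$, and has integral $r\zeta(\zeta_0-\zeta)$. Therefore
$$\mathbb E[\theta(U)]\ge\int_0^\infty e^{-t}\Big(\zeta-\frac tr\Big)_+dt+e^{-r}r\zeta(\zeta_0-\zeta)+J. \tag{19}$$

Insert (18) and (19) in the expectation of the first part of (13). The two terms containing $\zeta_0-\zeta$ have a nonpositive sum. Indeed, they vanish unless $\zeta=0.01$, and in that case
$$\tfrac13v\sinh v<0.004\,v<\tfrac12e^{-v-r}r\zeta.$$
Substituting $y=v+t$ in the integral in (19), we arrive at
$$e^v\mathbb E[f(U)]\le1+\int_0^v\Big(1-\frac yr\Big)\sinh y\,dy-\frac12\int_v^r\Big(1-\frac yr\Big)e^{-y}dy-\frac12e^{-v}J.$$
Put $k(y):=\frac12(e^{\min\{y,v\}}+e^{-y})$. The first three terms on the right add up to
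$$k(0)+\int_0^r\Big(1-\frac yr\Big)k'(y)\,dy=\frac1r\int_0^rk(y)\,dy=e^v\pi(v,r).\qquad\square$$

*Proof of Theorem 2.* (a) Since $p>1/2$, the origin is interior to $\{g>0\}$. By Proposition 1 and monotonicity of $\psi$, we may assume that $g$ is regular. Then $\mathbb E[g(zU)]$ attains its minimum $q$ over $[0,1]^n$ at some point $z$. We must show that $q\ge\psi(p)$.

Let $I:=\{i:z_i<1\}$. If $I$ is empty, then $q=p\ge\psi(p)$. Otherwise define
$$f(x):=\mathbb E[g(x,U_{I^c})],\quad x\in\mathbb R^I,\qquad X:=z_IU_I.$$
The function $f$ is regular, $\mathbb E[f(U_I)]=p$ and $\mathbb E[f(X)]=q$. We have $\sigma z_I\in[0,1]^I$ for all $\sigma$ in a neighborhood of $1$. So $\mathbb E[f(\sigma X)]$ has a local minimum at $\sigma=1$, and hence $\mathbb E[Df(X)]=0$.

If $v=0$, then $q=1$ by Lemma 4. If $v>0$, then Lemmas 4 and 5 provide $p_1:=\pi(v,r)$ with
$$p_1-p\ \ge\ \tfrac12e^{-2v}J\ \ge\ \max\{0,\,e^{-v}-q\}.$$
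In particular $p_1\ge p$. By Lemma 2,
$$q\ \ge\ p+e^{-v}-p_1\ \ge\ p+\psi(p_1)-p_1\ \ge\ \psi(p).$$

(b) Choose $p'\in(p,1)$ with $\psi(p')<\psi(p)+\delta$. By Lemma 2 there are $r\ge v>0$ with $\pi(v,r)=p'$ and $e^{-v}=\psi(p')$. For an integer $N>v+r$ consider the polytope
$$S:=\Big\{(w_0,\dots,w_N)\in[-1,1]^{N+1}:\ w_j\le1-\frac{2(v+rw_0)}N,\ \ j=1,\dots,N\Big\}.$$
Let $\mu\in\mathcal F_E$ be the distribution of $(0,U_1,\dots,U_N)$. As $N\to\infty$,
$$\bar\mu(S)=\frac12\int_{-1}^1\Big(1-\frac{(v+ry)_+}N\Big)^Ndy\to p',\qquad\mu(S)=\Big(1-\frac vN\Big)^N\to\psi(p').$$
So $S$ and $\mu$ have the required properties for large $N$. □

The assumption $p\ge0.99$ enters the estimates through (9). For smaller probabilities, Theorem 1 still improves (2). Let $\Lambda$ be the quantile function of the Laplace distribution, so that $\Lambda(s)=-\Lambda(1-s)=\log(2s)$ for $0<s\le1/2$.

**Corollary 1.** *Let $S$ be convex with $\bar\mu(S)=1-\varepsilon$ and $0<\varepsilon<1/2$. Then for every $\mu\in\mathcal P$,*
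$$\mu(S)\ \ge\ \min_{\tau\ge0}\int_0^{1-\varepsilon}e^{\tau\Lambda(s)}\,ds\ >\ 1-2\varepsilon.$$

*Proof.* Let $\chi$ be the quantile function of $\langle a,U\rangle$. Then
$$\mathbb E\big[e^{\langle a,U\rangle}\mathbb 1_S(U)\big]\ge\int_0^{1-\varepsilon}e^{\chi}\,ds=\int_0^\varepsilon e^{\chi}\,ds+\int_\varepsilon^{1-\varepsilon}\cosh\chi\,ds.$$
The distribution function of $\langle a,U\rangle$ is log-concave, so $\chi$ is a convex function of $\log s$. Since $\chi(1/2)=0$, the ratio $\chi/\Lambda$ is nondecreasing on $(0,1/2)$.

Put $\tau:=\chi(\varepsilon)/\Lambda(\varepsilon)$. Then $\chi\ge\tau\Lambda$ on $(0,\varepsilon)$ and $|\chi|\ge\tau|\Lambda|$ on $(\varepsilon,1-\varepsilon)$. Together with (4), this gives the first inequality. The same splitting shows that the integral in the statement exceeds $1-2\varepsilon$ for every $\tau$ and tends to infinity with $\tau$. This gives the second. □

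For indicator functions and $z\in\{0,1\}^n$, Theorem 1(b) follows from Spingarn's inequality for sections and projections of a centered convex body [12]. For $z\in\{0,1\}^n$, the bound (6) comes from comparison with a truncated exponential, a standard device in inequalities of Grünbaum type. Lemma 1 and Lemmas 3–5 are what allow arbitrary $z\in[0,1]^n$, and hence the whole family $\mathcal P$, without any loss.
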